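\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{fullpage,times,amsmath,amsthm,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{\bf When Is the Information Borrowing Kernel\\ in Off-Policy Evaluation a Covariance?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the information borrowing reward model for off-policy evaluation (OPE) in contextual bandits. It correlates the rewards at two contexts through a Gaussian kernel whose bandwidth is proportional to the geometric mean of their importance weights. We determine the policies for which this kernel is in fact a covariance. At any one bandwidth, and on any connected open set of contexts, it is a covariance if and only if the weight of each action is a paraboloid $\alpha+\beta\|x-c\|^2$ with $\alpha,\beta\ge0$. For every other continuous weight, the Gram matrices have arbitrarily many negative eigenvalues, and neither a regression term nor observation noise can compensate for them. For logistic policies with distinct logging slopes, the model is therefore valid only on-policy. The same theorem determines when the self-tuning kernel of spectral clustering is positive semidefinite. We also show that quadratic weights are forced for a general class of entire kernels, whereas a Mat\'ern kernel with a small bandwidth accommodates any smooth positive weight on a compact set.
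\end{abstract}

\section{Introduction}

In recommendation, advertising and medicine, a new decision rule often has to be assessed before anyone is exposed to it. Off-policy evaluation (OPE) does this with the contexts, actions and rewards recorded under an earlier rule. The earlier rule is the logging policy, the new one is the target policy, and the ratio of their action probabilities is the importance weight.

Most estimators belong to one of three families. $(i)$ The \emph{direct method} averages a fitted reward model. $(ii)$ \emph{Inverse propensity scoring} reweights the observed rewards \citep{horvitz}. $(iii)$ \emph{Doubly robust} and \emph{switching} estimators combine the two \citep{dudik,wang}. Kernels have been used both to model rewards \citep{mou} and to modify importance sampling \citep{spear}. The proposal of \citet{dasgupta} is unusual in placing the importance weights inside the kernel. They model the covariance of the rewards at contexts $x$ and $y$, under a common action with weight function $w$, by a diagonal rescaling of
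\begin{equation}\label{eq:gauss}
\exp\Big(-\frac{\|x-y\|^2}{2h^2\,w(x)\,w(y)}\Big),
\end{equation}
and they motivate their reward predictor as a conditional mean. The function $w$ is dictated by the two policies, so the modeler cannot choose it to make \eqref{eq:gauss} positive semidefinite. This raises a basic question: \emph{for which policies does a random reward function with this covariance exist?}

Earlier work does not settle the question. Formula \eqref{eq:gauss} is the self-tuning affinity of \citet{zelnik}, but spectral clustering does not need it to be a covariance. It is well known that letting a length scale vary can destroy positive semidefiniteness \citep[Chapter 4]{rasmussen}. \citet{gibbs} and \citet{paciorek} avoid the problem with a different formula, which uses a quadratic mean of the scales and a compensating prefactor. The criterion of \citet{schoenberg} reduces validity at \emph{all} bandwidths to a Hilbert embedding problem. It underlies the results of \citet{feragen} and \citet{jayasumana} on geodesic Gaussian kernels; see \citet{li} for geodesic Mat\'ern kernels. Validity at \emph{one} bandwidth is in general strictly weaker \citep{sra}, and excluding it takes separate arguments, such as the Fourier analysis on the circle in \citet{dacosta}. Results on geodesic kernels also concern a different object. The quantity $\|x-y\|/\sqrt{w(x)w(y)}$ need not be a metric, and the difficulty of our problem is already present on an interval, where every geodesic Gaussian kernel is valid. We know of no previous characterization of the weights for which \eqref{eq:gauss} is a covariance.

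In this work we give such a characterization, assuming only that $w$ is continuous and positive.

First, we prove that \eqref{eq:gauss} is a covariance at a single bandwidth exactly when $w$ is a nonnegative, rotationally symmetric paraboloid. For every other weight, the number of negative eigenvalues is unbounded. As a consequence, the model cannot be repaired by a finite-dimensional trend, by a noise term, or by the row normalization used in the estimator.

Second, we locate the cause. Every kernel of the form $K(u)=g(u^2)$, with $g$ entire and $g'(0)\ne0$, forces $w$ to be quadratic. An explicit example shows that ``entire'' cannot be weakened to ``real analytic''. With a Mat\'ern kernel, the same geometric-mean bandwidth is valid for any smooth positive weight on a compact set once $h$ is small. This adds a structural objection to the case against the Gaussian kernel made by \citet{karvonen}.

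\section{Preliminaries}

Contexts lie in $\X\subset\R^d$ and actions in a finite set $\mathcal A$. The data $(x_i,a_i,r_i)$, $i\le n$, are i.i.d., with $x_i\sim\nu_C$ and $a_i\sim\mu(\cdot|x_i)$ for a logging policy $\mu$. The target policy is $\pi$, and $w(x,a)=\pi(a|x)/\mu(a|x)$.

\emph{Information Borrowing Reward Model:} Given a profile $K$ and a bandwidth $h>0$, put
\begin{equation}\label{eq:Sigma}
\Sigma\big((x,a),(y,b)\big)=\frac{\mathbf 1\{a=b\}}{h\sqrt{w(x,a)w(y,a)}}\,
K\Big(\frac{\|x-y\|}{h\sqrt{w(x,a)w(y,a)}}\Big).
\end{equation}
With the Gaussian profile $K(u)\propto e^{-u^2/2}$, this is equation (9) of \citet{dasgupta}. Their predictor, in its implemented homoscedastic form, corrects a parametric fit $\widehat r$ by
\[
\widehat r_{\rm IB}(x,a)=\widehat r(x,a)+
\frac{\sum_i\Sigma((x,a),(x_i,a_i))\,\{r_i-\widehat r(x_i,a_i)\}}{\sum_i\Sigma((x,a),(x_i,a_i))}.
\]
Let $\Sigma_n$ be the Gram matrix of \eqref{eq:Sigma} on the logged pairs, and let $D_n$ be the diagonal matrix of its row sums. At the logged pairs, the correction applies the smoother $S_n=D_n^{-1}\Sigma_n$ to the residuals.

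\emph{Covariances and Negative Index:} For a real symmetric kernel $k$, let $\ind k\in\{0,1,\dots,\infty\}$ be the supremum, over finite sets of points, of the number of negative eigenvalues of the Gram matrix. The kernel is a \emph{covariance} if $\ind k=0$. Models with a finite-dimensional trend, as in universal kriging, need positivity only on vectors orthogonal to the trend. That weaker requirement still implies $\ind k<\infty$.

\section{Our Approach}

We first reduce the statistical question to the index of a scalar kernel. We then describe the construction used to compute that index.

\subsection{From the Reward Model to the Negative Index}

\citet{dasgupta} use \eqref{eq:Sigma} as the cross-covariance of predicted and observed rewards. Any matrix can be the cross-covariance of two otherwise unrelated vectors. The model has content when both vectors refer to one random reward function $f$, observed as $r_i=f(x_i,a_i)+\varepsilon_i$ with noise independent of $f$. Then \eqref{eq:Sigma} must be the covariance of $f$.

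One might hope instead that the normalized smoother is a conditional mean in some \emph{other} Gaussian model. For a centered signal with covariance $C\succeq0$ and independent noise with covariance $N\succ0$, the conditional mean has matrix $C(C+N)^{-1}$. The following variant of a standard observation on linear smoothers \citep{buja} shows that this leads to the same question.

\begin{proposition}\label{prop:smoother}
Let $K\ge0$ and $K(0)>0$. Then $S_n$ and $\Sigma_n$ have the same number of negative eigenvalues. Moreover, $S_n$ is a limit of matrices $C(C+N)^{-1}$ with $C\succeq0$ and $N\succ0$ if and only if $\Sigma_n\succeq0$.
\end{proposition}
\begin{proof}
The matrix $S_n$ is similar to $T=D_n^{-1/2}\Sigma_nD_n^{-1/2}$, which is congruent to $\Sigma_n$. Each $C(C+N)^{-1}$ has nonnegative eigenvalues, and so does any limit of such matrices. Conversely, let $\Sigma_n\succeq0$. Since $S_n$ is stochastic, $0\preceq T\preceq I$. For $0<t<1$, take $N=D_n^{-1}$ and $C=D_n^{-1/2}\sum_{j\ge1}(tT)^jD_n^{-1/2}$. Then $C(C+N)^{-1}=tS_n$.
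\end{proof}

The kernel \eqref{eq:Sigma} is block diagonal in the action, and its prefactor is a diagonal congruence. Hence
\[
\ind\Sigma=\sum_{a\in\mathcal A}\ind k_{w(\cdot,a),h},\qquad
k_{w,h}(x,y):=K\Big(\frac{\|x-y\|}{h\sqrt{w(x)w(y)}}\Big).
\]
When the action is fixed, we drop it from the notation.

\subsection{Extending the Weight to Complex Contexts}\label{sec:lift}

The main case is that of an open interval $I\subset\R$. Suppose that the kernel has the form
\begin{equation}\label{eq:k}
k(x,y)=g\big((x-y)^2s(x)s(y)\big),\qquad x,y\in I,
\end{equation}
where $g(t)=\sum_mg_mt^m$ is entire with real coefficients and $s$ is a positive multiple of $1/w$. For \eqref{eq:gauss} we take $g(t)=e^{-t}$ and $s=1/(\sqrt2hw)$. For $z,\sigma\in\C$ and $u,v\in\C^3$, define
\[
\phi(z)=(1,z,z^2),\qquad \psi(z,\sigma)=\sigma\phi(z),\qquad
Q(u,v)=2u_1\bar v_1-u_0\bar v_2-u_2\bar v_0,
\]
and write $Q(u)=Q(u,u)$. This is the complexified light cone of classical M\"obius geometry. We have
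\begin{equation}\label{eq:Q}
Q\big(\psi(z,\sigma),\psi(z',\sigma')\big)=-(z-\bar z')^2\sigma\bar\sigma',\qquad
Q\big(\psi(z,\sigma)\big)=4|\sigma|^2(\im z)^2\ge0 .
\end{equation}

Write $Q(u,v)=\langle Bu,v\rangle$, where $B$ is real symmetric with $\|B\|=2$. On the Hilbert space $\mathcal H=\bigoplus_{m\ge0}(\C^3)^{\otimes m}$, set
\[
\Phi(u)=\bigoplus_m(2^m|g_m|)^{1/2}u^{\otimes m},\qquad
J=\bigoplus_m\operatorname{sgn}(g_m)(-B/2)^{\otimes m},\qquad [f,f']=\langle Jf,f'\rangle .
\]
The map $\Phi$ is entire, $[\cdot,\cdot]$ is a continuous Hermitian form, and
\begin{equation}\label{eq:feature}
[\Phi(u),\Phi(v)]=g(-Q(u,v)).
\end{equation}
Thus $k$ is the Gram kernel, for this form, of the vectors $\Phi(\psi(x,s(x)))$, $x\in I$. Let $E$ be their closed linear span. We call
\[
\Gamma=\{(z,\sigma)\in\C^2:\ \Phi(\psi(z,\sigma))\in E\}
\]
the \emph{extended graph} of $s$. It contains the graph of $s$. It is also the common zero set of the entire functions $\langle\Phi(\psi(z,\sigma)),f\rangle$ with $f\perp E$, so it is an analytic set even if $s$ is not differentiable.

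Any bound on the index of $k$ is inherited on all of $\Gamma$. The propagation of positivity by analytic continuation is an old idea, going back at least to \citet{calabi}. What is special here is that, by \eqref{eq:Q}, $Q$ vanishes identically on the complex line $\C\phi(x)$ for every real $x$. This will force $\Gamma$ to have few points above the real axis.

\section{Analysis}

\subsection{Main Results}

We use the following assumption throughout. The proofs are in the appendices.

\begin{assumption}\label{as:w}
The set $\X$ is nonempty, open and connected. Both policies give positive probability to every action, and $w(\cdot,a)$ is continuous for each $a$.
\end{assumption}

Continuity and positivity of $w$ are also assumed by \citet{dasgupta}. We call a positive function $w$ on $\X$ a \emph{paraboloid} if $w(x)=\alpha+\beta\|x-c\|^2$ for some $\alpha,\beta\ge0$ and $c\in\R^d$. Constants are included.

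\begin{theorem}[Dichotomy for the Gaussian kernel]\label{thm:main}
Let $K$ be Gaussian and let $w:\X\to(0,\infty)$ be continuous.
\begin{itemize}
\item[(i)] If $w$ is a paraboloid, then $k_{w,h}$ is a covariance for every $h>0$.
\item[(ii)] If $w$ is not a paraboloid, then $\ind k_{w,h}=\infty$ for every $h>0$.
\end{itemize}
\end{theorem}

In case (i), the kernel is an ordinary Gaussian kernel applied after a rescaling, an inversion or a stereographic projection of the contexts. The substance of the theorem is (ii). We show that a finite index makes the extended graph algebraic, and then that a paraboloid is the only algebraic possibility with admissible behavior at infinity.

\begin{remark}
No test with a bounded number of points can prove (ii). Take $\X=(0,1)$ and fix $h$ and $N$. For distinct points, the matrix of divided differences $(k_{w,h}[x_1,\dots,x_j;x_1,\dots,x_l])_{j,l\le N}$ is congruent to the Gram matrix. It extends to a continuous function of $(x_1,\dots,x_N)\in[0,1]^N$ and of positive $w\in C^N[0,1]$. It is positive definite for $w\equiv1$, since the Gaussian spectral density is positive. By compactness, every weight in a $C^N$ neighborhood of $1$ passes every $N$-point test.
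\end{remark}

\begin{corollary}[Policies with a valid reward model]\label{cor:policy}
Let $K$ be Gaussian and fix $h>0$.
\begin{itemize}
\item[(i)] Suppose $\X$ is unbounded and $w$ is bounded. Then $\Sigma$ is a covariance if and only if $w(x,a)$ does not depend on $x$.
\item[(ii)] Suppose $\mu(a|x)\propto e^{\theta_a^\top x+b_a}$ and $\pi(a|x)\propto e^{\widetilde\theta_a^\top x+\widetilde b_a}$, with the $\theta_a$ distinct. Then $\Sigma$ is a covariance if and only if $\pi=\mu$.
\end{itemize}
\end{corollary}

The failure is not confined to specially chosen contexts. It appears in the logged data.

\begin{theorem}[Negative eigenvalues on logged data]\label{thm:data}
Let $K$ be Gaussian, and let $\nu_C$ give positive mass to every ball in $\X$. Suppose that $w(\cdot,a)$ is not a paraboloid for some $a$. For each $j\ge1$ and each compact $H\subset(0,\infty)$ there is $c>0$ such that, almost surely, for all large $n$ and all $h\in H$, the matrix $\Sigma_n$ has at least $j$ eigenvalues that are at most $-cn$.
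\end{theorem}

The bandwidth may therefore be tuned on the data within $H$. By Proposition~\ref{prop:smoother}, the smoother $S_n$ is eventually not a conditional mean in any Gaussian signal-plus-noise model, nor a limit of such means. Also, $\Sigma_n+B_n+N_n$ eventually has a negative eigenvalue whenever $B_n,N_n$ are symmetric, $B_n$ has bounded rank and $\|N_n\|=o(n)$. To see this, take $j$ larger than the rank and use a vector in $\ker B_n$. This covers any Gaussian prior on the regression coefficients together with independent noise of bounded variance.

The next two theorems describe the role of the profile.

\begin{theorem}[Entire kernels force quadratic weights]\label{thm:entire}
Let $K(u)=g(u^2)$ with $g$ entire and $g'(0)\ne0$, and let $w:\X\to(0,\infty)$ be continuous. If $k_{w,h}$ is a covariance for one $h>0$, then $w(x)=\gamma+b^\top x+\beta\|x\|^2$ for some $\gamma,\beta\in\R$ and $b\in\R^d$.
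\end{theorem}

This applies, for example, to finite mixtures of Gaussians and to the sinc kernel.

\begin{theorem}[Mat\'ern kernels admit all smooth weights]\label{thm:matern}
Let $K$ be a Mat\'ern profile, that is, $K(\|x\|)\propto\int_{\R^d}e^{\ii x^\top\eta}(1+\|\eta\|^2)^{-m}d\eta$ with $m>d/2$. Let $\X$ be bounded, and let $w$ be positive and $C^\infty$ on a neighborhood of its closure. Then there is $h_0>0$ such that $k_{w,h}$ is a covariance for all $0<h\le h_0$.
\end{theorem}

The threshold $h_0$ does not depend on the number or position of the contexts. The proof adapts the standard argument for G\aa rding's inequality \citep{zworski}. After normalization, Mat\'ern profiles meet the moment conditions that \citet{dasgupta} impose on $K$. Their bandwidth rule can thus be kept, with only the profile changed.

\subsection{Comparing Different Kernels}

Consider the two-action example of \citet[Section 4.2]{dasgupta}, in which $\X=(-1,1)$ and the policies are logistic with slopes $5$ and $-5$. The two weights are $e^{-5x}$ and $e^{5x}$. With the Gaussian profile, $\Sigma$ has infinite index at every bandwidth, even on an arbitrarily short subinterval. By Theorem~\ref{thm:entire}, no finite mixture of Gaussians gives a covariance either. By Theorem~\ref{thm:matern}, the profiles $e^{-u}$ and $(1+u)e^{-u}$ give covariances for all small $h$.

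Rational quadratic profiles $K(u)=(1+u^2)^{-\lambda}$, $\lambda>0$, lie between these cases: they are real analytic but not entire. The conclusion of Theorem~\ref{thm:entire} fails for them. On $(0,1)$, take
\[
w(x)=\frac{x(1-x^2)}{1+x^2},\qquad q(x)=\frac{2x}{1+x^2}\in(0,1),\qquad h=\sqrt2 .
\]
Expanding gives $(x-y)^2+2w(x)w(y)=(x^2+y^2)(1-q(x)q(y))$, so
\[
k_{w,h}(x,y)=\big(2w(x)w(y)\big)^{\lambda}\,(x^2+y^2)^{-\lambda}\,\big(1-q(x)q(y)\big)^{-\lambda}.
\]
The first factor is a covariance of rank one. The second is a positive mixture of the kernels $e^{-tx^2}e^{-ty^2}$. The third is a power series in $q(x)q(y)$ with positive coefficients. The product is therefore a covariance, although $w$ is not a polynomial.

\section{Conclusions}

The Gaussian information borrowing kernel is a covariance exactly when every importance weight is a paraboloid, and otherwise its negative index is infinite. For generic logistic policies, the estimator should therefore be read as a residual smoother and not as a Gaussian conditional mean. Our results do not bear on the bias analysis or the experiments of \citet{dasgupta}, which use the kernel only as a set of smoothing weights. They matter as soon as the model is used for likelihoods, posterior variances or posterior sampling, and a Mat\'ern profile then offers a valid alternative. We have not determined how fast the constant $c$ in Theorem~\ref{thm:data} decays as $h\to0$, so a noise term may still mask the defect along a shrinking sequence of bandwidths. Classifying the valid weights for rational quadratic profiles also remains open.

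\appendix

\section{Proof of Theorem \ref{thm:main}}

For (i), the case $\beta=0$ is the usual Gaussian kernel. If $\beta>0$, put $\widehat x=(x-c,\sqrt{\alpha/\beta})\in\R^{d+1}$, so that $w(x)=\beta\|\widehat x\|^2$. The inversion identity
\begin{equation}\label{eq:inv}
\Big\|\frac{u}{\|u\|^2}-\frac{v}{\|v\|^2}\Big\|^2=\frac{\|u-v\|^2}{\|u\|^2\|v\|^2}
\end{equation}
shows that $T(x)=\widehat x/w(x)$ satisfies $\|T(x)-T(y)\|^2=\|x-y\|^2/(w(x)w(y))$. Thus $k_{w,h}$ is a Gaussian kernel composed with $T$, and (i) follows.

\medskip\noindent\textbf{Main idea of the proof of (ii):} We assume a finite index and begin on an interval.
\textbf{(i).} The extended graph has boundedly many points above each real number.
\textbf{(ii).} This bound spreads to complex contexts and makes $s$ algebraic.
\textbf{(iii).} Unless $w$ is a paraboloid, the poles of this algebraic function supply an additional negative direction.
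\textbf{(iv).} Restriction to lines and one inversion give the result in $\R^d$.

We use three classical facts.
\begin{itemize}
\item[(F1)] The common zero set of a family of entire functions on $\C^2$, if it is not $\C^2$, is a countable union of points and closed irreducible analytic curves. Each such curve $W$ has a normalization: a connected Riemann surface $M$ with a proper holomorphic surjection onto $W$ that is injective off a discrete set. If a nonzero polynomial vanishes on $W$, then $M$ is a compact Riemann surface $\overline M$ minus finitely many points, and the coordinates extend meromorphically to $\overline M$ \citep{chirka}.
\item[(F2)] An upper semicontinuous function $\C\to[-\infty,\infty)$ that has the local sub-mean-value property and equals $-\infty$ on a line segment is identically $-\infty$ \citep{ransford}.
\item[(F3)] (Rad\'o) A continuous function on $\C$ that is holomorphic off its zero set is entire \citep[Chapter 12]{rudin}.
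\end{itemize}

In Sections \ref{app:fibres}--\ref{app:poles}, we use the notation of Section~\ref{sec:lift} and assume that the kernel \eqref{eq:k} has index $\kappa<\infty$. If $y\mapsto(x-y)^2s(y)$ is constant on $I$ for some real $x$, then $w(y)=\beta(y-x)^2$ is already a paraboloid. We therefore assume that
\begin{equation}\label{eq:nondeg}
y\mapsto(x-y)^2s(y)\ \text{ is nonconstant on $I$ for every }x\in\R .
\end{equation}
In Sections \ref{app:fibres} and \ref{app:alg}, $g$ may be any entire function as in \eqref{eq:k} with $g_1,\dots,g_{\kappa+1}\neq0$.

\subsection{The Extended Graph above the Real Axis}\label{app:fibres}

We first note that
\begin{equation}\label{eq:index}
\text{no $\kappa+1$ vectors of $E$ have a negative definite Gram matrix for }[\cdot,\cdot].
\end{equation}
Otherwise, by continuity, the same would hold for $\kappa+1$ finite combinations of the vectors $\Phi(\psi(x,s(x)))$. A Gram matrix of $k$ would then have $\kappa+1$ negative eigenvalues.

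\begin{lemma}\label{lem:fibre}
For each $x\in\R$, there are at most $\kappa+1$ numbers $\sigma\in\C$ with $(x,\sigma)\in\Gamma$.
\end{lemma}
\begin{proof}
Suppose $\sigma_0,\dots,\sigma_{\kappa+1}$ are distinct such numbers. For $c$ in the $(\kappa+1)$-dimensional space $V=\{c\in\C^{\kappa+2}:\sum_jc_j=0\}$, put $v_c=\sum_jc_j\Phi(\psi(x,\sigma_j))\in E$. By \eqref{eq:Q} and \eqref{eq:feature}, all products among the vectors $\Phi(\psi(x,\sigma_j))$ equal $g(0)$. Hence $[v_c,v_{c'}]=0$ for all $c,c'\in V$. Moreover,
\[
[v_c,\Phi(\psi(y,s(y)))]=\sum_jc_j\,g(\sigma_jt),\qquad t=(x-y)^2s(y).
\]
By \eqref{eq:nondeg}, $t$ ranges over a nondegenerate interval as $y$ ranges over $I$. If the last sum vanishes for all $y$, it therefore vanishes for all $t\in\C$. Its Taylor coefficients, together with $c\in V$, give $\sum_jc_j\sigma_j^m=0$ for $0\le m\le\kappa+1$. This Vandermonde system forces $c=0$.

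Let $v_1,\dots,v_{\kappa+1}$ correspond to a basis of $V$. We have shown that the functionals $[\cdot,v_j]$ are linearly independent on $E$. We finish with the standard argument for neutral subspaces \citep{bognar}. Choose $f_l\in E$ with $[f_l,v_j]=\delta_{lj}$. For real $\lambda$,
\[
[f_l-\lambda v_l,\,f_j-\lambda v_j]=[f_l,f_j]-2\lambda\delta_{lj}.
\]
This matrix is negative definite for large $\lambda$, contradicting \eqref{eq:index}.
\end{proof}

\subsection{Algebraicity}\label{app:alg}

By Lemma~\ref{lem:fibre}, $\Gamma\ne\C^2$, so (F1) applies. Call an irreducible curve of $\Gamma$ \emph{essential} if it contains uncountably many points of the graph of $s$. All but countably many points of the graph lie on essential curves. On the normalization of an essential curve, $z$ is nonconstant and $\sigma\not\equiv0$.

Choose any $f\perp E$ such that $F(u)=\langle\Phi(u),f\rangle$ satisfies $F\circ\psi\not\equiv0$. Expanding $F$ in homogeneous polynomials gives
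\[
F(\psi(z,\sigma))=\sum_{j\ge j_0}P_j(z)\sigma^j,\qquad P:=P_{j_0}\not\equiv0,
\]
where the $P_j$ are polynomials. Cauchy's inequality gives $|P_j(z)|\le C\|\phi(z)\|^j$ with $C=\max_{\|u\|\le1}|F(u)|$.

The next proof follows the scarcity argument for analytic multifunctions \citep{aupetit}. We include the details.

\begin{lemma}\label{lem:alg}
Let $W$ be an essential curve. There are an integer $1\le m\le\kappa+1$ and polynomials $b_1,\dots,b_m$, with $\deg b_l\le2l(j_0+1)$, such that for all $\zeta$ outside a discrete subset of $\C$,
\[
\{P(\zeta)/\sigma:(\zeta,\sigma)\in W\}=\{v\in\C:\ v^m+b_1(\zeta)v^{m-1}+\dots+b_m(\zeta)=0\}.
\]
In particular, a nonzero polynomial vanishes on $W$.
\end{lemma}
\begin{proof}
\emph{A growth bound.} Let $(z,\sigma)\in W$ with $\sigma\neq0$, and put $t=|\sigma|\|\phi(z)\|$. If $t\le1/2$, the equation $F\circ\psi=0$ gives
\[
|P(z)|\le C\|\phi(z)\|^{j_0}\sum_{l\ge1}t^l\le2Ct\|\phi(z)\|^{j_0}.
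\]
If $t>1/2$, the resulting bound follows directly from Cauchy's inequality. Hence $v=P(z)/\sigma$ extends holomorphically to the normalization $M$, with $v\not\equiv0$ and
\begin{equation}\label{eq:growth}
|v|\le2C\|\phi(z)\|^{j_0+1}.
\end{equation}
Since $\sigma v=P(z)$ and $M\to W$ is proper, each set $\{|z|\le r,\ |v|\ge\epsilon\}\subset M$ with $\epsilon>0$ is compact.

\emph{A subharmonic function.} Let $\Delta(v_1,\dots,v_m)=\prod_jv_j\prod_{j<l}(v_j-v_l)^2$, and define
\[
U_m(\zeta)=\sup\big\{|\Delta(v(p_1),\dots,v(p_m))|:\ p_j\in M,\ z(p_j)=\zeta\big\},
\]
with $\sup\emptyset=0$. Thus $U_m(\zeta)>0$ exactly when $v$ takes at least $m$ distinct nonzero values above $\zeta$. By \eqref{eq:growth}, tuples with $|z|\le r$ and $|\Delta|\ge\epsilon$ have every $|v(p_j)|$ bounded below, so they form a compact set. Consequently $U_m$ is upper semicontinuous, and the supremum is attained when it is positive.

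Suppose it is attained above $\zeta_0$ at $p_1,\dots,p_m$. Let $N$ be a common multiple of the local degrees of $z$ at these points. There are holomorphic discs $p_j(\tau)$ with $p_j(0)=p_j$ and $z(p_j(\tau))=\zeta_0+\tau^N$. Then
\[
\log U_m(\zeta_0+\tau^N)\ge\log\big|\Delta\big(v(p_1(\tau)),\dots,v(p_m(\tau))\big)\big|,
\]
with equality at $\tau=0$. The right side is harmonic near $0$. Averaging over small circles shows that $\log U_m$ has the local sub-mean-value property.

By Lemma~\ref{lem:fibre}, $U_{\kappa+2}(x)=0$ for each real $x$ with $P(x)\ne0$. So $U_{\kappa+2}\equiv0$ by (F2). Since $U_1\not\equiv0$, there is $m\le\kappa+1$ with $U_m\not\equiv0$ and $U_{m+1}\equiv0$.

\emph{Symmetric functions.} Above each point $\zeta_0$ of $\Omega=\{U_m>0\}$, the function $v$ takes exactly $m$ nonzero values. Choose points realizing them, and small neighborhoods of these points whose images under $v$ are disjoint and avoid $0$. Since $z$ is an open map, every nearby fiber meets all $m$ neighborhoods. Hence $\Omega$ is open. Since $U_{m+1}\equiv0$, the function $v$ takes just one value on the part of such a fiber in each neighborhood. In a local coordinate with $z=\zeta_0+\tau^l$, this makes $v$ a power series in $\tau^l$. The $m$ values are therefore locally holomorphic functions $v_1(\zeta),\dots,v_m(\zeta)$.

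The symmetric expression $\Delta(v_1,\dots,v_m)$ is holomorphic on $\Omega$ and has modulus $U_m$. Its extension by zero is continuous, by upper semicontinuity of $U_m$. It is entire by (F3), so $\C\setminus\Omega$ is discrete. By \eqref{eq:growth}, the elementary symmetric functions of $v_1,\dots,v_m$ extend across this set, and Liouville's theorem makes them polynomials of the stated degrees.

If $P(\zeta)\ne0$, neither $\sigma$ nor $v$ vanishes above $\zeta$. This proves the displayed identity for $\zeta\in\Omega$ with $P(\zeta)\neq0$. By continuity, the nonzero polynomial $P^m+b_1P^{m-1}\sigma+\dots+b_m\sigma^m$ vanishes on $W$.
\end{proof}

\subsection{Behavior at the Poles}\label{app:poles}

From now on $g(t)=e^{-t}$, so that $[\Phi(u),\Phi(v)]=e^{Q(u,v)}$.

\begin{lemma}\label{lem:escape}
Let $u_n,u_n'\in\psi(\Gamma)$ with $L_n=\|u_n\|+\|u'_n\|\to\infty$, and put $\delta_n=-Q(u_n-u'_n)$. Neither of the following can hold:
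\begin{itemize}
\item[(a)] $\delta_n/L_n\to\infty$;
\item[(b)] for some $C>0$ and all large $n$, $\delta_n\ge L_n^{-C}$ and $\min\{Q(u_n),Q(u_n')\}\ge L_n^2/C$.
\end{itemize}
\end{lemma}
\begin{proof}
The vectors $\widehat\Phi(u)=e^{-Q(u)/2}\Phi(u)$ satisfy $[\widehat\Phi(u),\widehat\Phi(u)]=1$ and $|[\widehat\Phi(u),\widehat\Phi(v)]|=e^{-Q(u-v)/2}$. In either case $\delta_n>0$ for large $n$. For a suitable $\omega_n$ of modulus one, the vector
\[
f_n=\frac{\widehat\Phi(u_n)-\omega_n\widehat\Phi(u_n')}{\sqrt{2(e^{\delta_n/2}-1)}}\in E
\]
then has $[f_n,f_n]=-1$. For each fixed $u\in\C^3$,
\[
|[f_n,\widehat\Phi(u)]|^2\le\frac{e^{-Q(u_n-u)}+e^{-Q(u_n'-u)}}{e^{\delta_n/2}-1}
\le\frac{2\exp\big(-\min\{Q(u_n),Q(u'_n)\}+O(L_n)\big)}{e^{\delta_n/2}-1}.
\]
The minimum is nonnegative by \eqref{eq:Q}, so the bound tends to zero under (a). It also tends to zero under (b).

By the definition of $\kappa$, there are $\kappa$ finite combinations of the vectors $\Phi(\psi(x,s(x)))$ with a negative definite Gram matrix $G$ (empty if $\kappa=0$). After adjoining $f_n$, the Gram matrix tends to $\operatorname{diag}(G,-1)$. This contradicts \eqref{eq:index}.
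\end{proof}

By Lemma~\ref{lem:alg} and (F1), each essential curve gives a compact surface $\overline M$ on which $\psi=\sigma(1,z,z^2)$ is meromorphic. It is nonconstant, so it has a pole. Let $\mathcal P\subset\C\cup\{\infty\}$ be the set of values of $z$ at the poles of $\psi$, taken over all essential curves. Near a pole we use a local parameter $\tau\to\infty$. Put $\phi(\infty)=(0,0,1)$.

\medskip\noindent\textbf{Step 1: $\mathcal P$ is a single point of $\R\cup\{\infty\}$, or it consists of one or two nonreal points.}
Otherwise $\mathcal P$ contains distinct points $\zeta,\zeta'$ such that either one of them is $\infty$, or $t:=4\im\zeta\,\im\zeta'\ge0$. The Gram determinant of $Q$ on $\phi(\zeta),\phi(\zeta')$ equals $-1$ in the first case. In the second case it equals
\[
t^2-|\zeta-\bar\zeta'|^4=t^2-(|\zeta-\zeta'|^2+t)^2<0 .
\]
So there are $u\in\C\phi(\zeta)$ and $u'\in\C\phi(\zeta')$ with $Q(u-u')<0$. Both are nonzero, because $Q\ge0$ on each of the two lines.

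Near a pole above $\zeta$, we have $\psi=\tau^j(c\,\phi(\zeta)+o(1))$ with $j\ge1$ and $c\ne0$. We can thus choose $u_n\in\psi(\Gamma)$ with $u_n/n\to u$, and likewise $u'_n/n\to u'$. Then $L_n\asymp n$ and $\delta_n\asymp n^2$, contradicting Lemma~\ref{lem:escape}(a).

\medskip\noindent\textbf{Step 2: the real case.}
Suppose $\mathcal P=\{\infty\}$. We claim that $\sigma$ is constant on each essential curve. If not, $\sigma$ has a pole on $\overline M$. This is a pole of $\psi$, so $z=\infty$ there. Choose the parameter so that
\[
z=\tau^j,\qquad\sigma=c\,\tau^l(1+o(1)),\qquad j,l\ge1,\quad c\neq0 .
\]
Fix $\epsilon>0$ and put $\theta=(\epsilon e^{\ii\pi/l})^j$. Let $u_n$ and $u'_n$ be the values of $\psi$ at $\tau=n$ and at $\tau=n\epsilon e^{\ii\pi/l}$. By \eqref{eq:Q}, $Q(u_n)=0$ and
\[
\delta_n=2\re Q(u_n,u_n')-Q(u'_n)
=|c|^2n^{2j+2l}\Big\{2\epsilon^l\re\big[(1-\theta)^2\big]-4\epsilon^{2l}(\im\theta)^2+o(1)\Big\}.
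\]
For small $\epsilon$, the expression in braces has a positive limit. Since $L_n\asymp n^{2j+l}$, this contradicts Lemma~\ref{lem:escape}(a) and proves the claim.

If $\mathcal P=\{x_0\}$ with $x_0\in\R$, put $z_*=1/(z-x_0)$ and $\sigma_*=\sigma(z-x_0)^2$. Then $\psi(z_*,\sigma_*)=\sigma((z-x_0)^2,z-x_0,1)$ is the image of $\psi(z,\sigma)$ under a fixed invertible linear map. This map preserves $Q$, by \eqref{eq:Q}, and all poles now lie above $z_*=\infty$. The same computation shows that $\sigma(z-x_0)^2$ is constant on each essential curve.

\medskip\noindent\textbf{Step 3: the nonreal case.}
Consider a pole of $\psi$ above a nonreal $\zeta$, and let $j\geq1$ be the order of the pole of $\sigma$ there. We claim that $j=1$. There are linear forms $\ell_0,\ell_1,\ell_2$ on $\C^3$ with
\[
\ell_m(\psi(z,\sigma))=\sigma(z-\bar\zeta)^{2-m}(z-\zeta)^m,\qquad m=0,1,2 .
\]
Since $|z-\bar\zeta|^2-|z-\zeta|^2=4\im z\,\im\zeta$, the identity
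\begin{equation}\label{eq:diag}
4(\im\zeta)^2\,Q=|\ell_0|^2-2|\ell_1|^2+|\ell_2|^2
\end{equation}
holds at every $\phi(z)$. It then holds on all of $\C^3$, because the monomials in $z$ and $\bar z$ are linearly independent. Near the pole, choose the parameter so that $\ell_0=\tau^j$. Then
\[
(\ell_0,\ell_1,\ell_2)=\tau^j(1,\xi,\xi^2),\qquad \xi(\tau)=\frac{z-\zeta}{z-\bar\zeta}\to0 .
\]

Suppose $j\ge2$, and put $\omega=e^{2\pi\ii/j}$. The function $\xi(\tau)-\xi(\omega\tau)$ is holomorphic at infinity. It is not identically zero, because $(\ell_0,\xi)$ determines $(z,\sigma)$ and the normalization is injective off a discrete set. Its modulus is therefore at least a fixed negative power of $|\tau|$ for large $\tau$. Let $u_n$ and $u'_n$ be the values of $\psi$ at $\tau=n$ and $\tau=\omega n$. They have the same $\ell_0$, so \eqref{eq:diag} gives
\[
4(\im\zeta)^2\delta_n=n^{2j}\,|\xi(n)-\xi(\omega n)|^2\,\big(2-|\xi(n)+\xi(\omega n)|^2\big).
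\]
Also $L_n\asymp n^j$ and $Q(u_n),Q(u'_n)\asymp n^{2j}$. This contradicts Lemma~\ref{lem:escape}(b), so $j=1$.

Now let $R(z)=\prod_{\zeta\in\mathcal P}(z-\zeta)$, which has degree at most two by Step 1. The function $\sigma R(z)$ is a linear form in $\psi$, so it can have poles only at poles of $\psi$. At each of these, $\sigma$ has a simple pole and $R(z)$ vanishes. Hence $\sigma R(z)$ is holomorphic on $\overline M$, and therefore constant.

\medskip\noindent\textbf{Step 4: conclusion on an interval.}
In every case, there is one polynomial $R$ such that $\sigma R(z)$ is constant on each essential curve. It is $1$, or $(z-x_0)^2$, or a polynomial of degree at most two without real zeros. The continuous function $sR$ thus takes countably many values on $I$, so it is constant. Hence $w$ is a multiple of $R$. Since $w$ is real and positive on $I$, we conclude that \emph{$w$ is a polynomial of degree at most two that is nonnegative on all of $\R$}. The same conclusion holds when \eqref{eq:nondeg} fails.

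\subsection{From Intervals to $\R^d$}\label{app:dim}

Let $\ind k_{w,h}<\infty$ on $\X$. Restriction cannot increase the index, so $w$ is a polynomial of degree at most two along every open segment in $\X$. On a cube in $\X$, Lagrange interpolation in each coordinate shows that $w$ is a polynomial. Restriction to the lines through the center shows that its total degree is at most two. By connectedness, $w(x)=\gamma+b^\top x+x^\top Ax$ throughout $\X$.

Take a ball in $\X\setminus\{0\}$. On its image under $x\mapsto x/\|x\|^2$, define
\[
w_*(x)=\|x\|^2\,w\big(x/\|x\|^2\big)=\gamma\|x\|^2+b^\top x+\frac{x^\top Ax}{\|x\|^2}.
\]
By \eqref{eq:inv}, $k_{w_*,h}(x,y)=k_{w,h}(x/\|x\|^2,y/\|y\|^2)$. So the index of $k_{w_*,h}$ is at most that of $k_{w,h}$, and $w_*$ is also a polynomial. Thus $\|x\|^2$ divides $x^\top Ax$, which gives
\begin{equation}\label{eq:iso}
w(x)=\gamma+b^\top x+\beta\|x\|^2 .
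\end{equation}

Finally, every point of $\R^d$ lies on a line that meets $\X$. By Step 4, the polynomial \eqref{eq:iso} is nonnegative on $\R^d$. It is therefore a paraboloid. \qed

\section{Proofs of Corollary \ref{cor:policy} and Theorem \ref{thm:data}}

\begin{proof}[Proof of Corollary \ref{cor:policy}]
Both ``if'' statements follow from Theorem~\ref{thm:main}(i). Suppose $\Sigma$ is a covariance, so that each $w(\cdot,a)$ is a paraboloid. A paraboloid that is bounded on an unbounded set is constant, which proves (i).

For (ii), put $e_a(x)=e^{\theta_a^\top x+b_a}$ and $\widetilde e_a(x)=e^{\widetilde\theta_a^\top x+\widetilde b_a}$. Then
\[
w(\cdot,a)\,e_a\sum_{a'}\widetilde e_{a'}=\widetilde e_a\sum_{a'}e_{a'} .
\]
Exponentials $e^{\lambda^\top x}$ with distinct $\lambda$ are linearly independent over the polynomials on any open set. On the left, each exponential that occurs has a positive multiple of $w(\cdot,a)$ as its coefficient. On the right, the coefficients are constants. So $w(\cdot,a)$ is a constant $w_a$. Since both policies sum to one, $\sum_a(w_a-1)e_a=0$. The $\theta_a$ are distinct, so every $w_a=1$.
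\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:data}]
By compactness, it suffices to treat a neighborhood of one bandwidth $h_1$. By Theorem~\ref{thm:main}, there are distinct $y_1,\dots,y_L\in\X$, a $j$-dimensional subspace $V\subset\R^L$ and $\delta>0$ such that, at $h_1$,
\[
\sum_{l,m}t_lt_m\,\Sigma((y_l,a),(y_m,a))\le-2\delta\|t\|^2\qquad\text{for all }t\in V .
\]
Choose disjoint balls $B_l\subset\X$ around the $y_l$, and a neighborhood of $h_1$, on which these entries change by at most $\delta/L$. Let $n_l$ count the indices $i\le n$ with $x_i\in B_l$ and $a_i=a$. By the strong law, there is a constant $p>0$ such that almost surely $\min_ln_l\ge pn$ for all large $n$.

Given $t\in V$, put $v_i=t_l/n_l$ for the indices counted by $n_l$, and $v_i=0$ otherwise. These vectors form a $j$-dimensional space, and $\|v\|^2\le\|t\|^2/(pn)$. Therefore
\[
v^\top\Sigma_nv\le-2\delta\|t\|^2+\frac\delta L\Big(\sum_l|t_l|\Big)^2\le-\delta\|t\|^2\le-\delta pn\|v\|^2 .
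\]
The min--max principle completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:entire}}

On an interval, the kernel has the form \eqref{eq:k} with $s=1/(hw)$, $\kappa=0$ and $g_1\ne0$. If \eqref{eq:nondeg} fails, then $w$ is quadratic. Otherwise Lemmas~\ref{lem:fibre} and~\ref{lem:alg} apply. By Lemma~\ref{lem:fibre}, the only point of $\Gamma$ above $x\in I$ is $(x,s(x))$. In particular $(x,0)\notin\Gamma$, that is, $\Phi(0)\notin E$.

We can therefore choose $f\perp E$ with $F(0)\ne0$. Then $j_0=0$ and $P\equiv F(0)$. Lemma~\ref{lem:alg} gives $m=1$ and $\deg b_1\le2$, so $F(0)/s(x)=-b_1(x)$ for all $x\in I$ outside a discrete set. By continuity, $w$ is a polynomial of degree at most two on $I$. This is the only one-dimensional input used in Section~\ref{app:dim} to derive \eqref{eq:iso}, so the theorem follows. \qed

\section{Proof of Theorem \ref{thm:matern}}

Extend $\log w$ from $\X$ to a smooth periodic function on $\R^d$, and let $\Lambda$ be the corresponding lattice of frequencies. Put
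\[
\rho=\sqrt{w(x)w(y)},\qquad\omega(\eta)=(1+\|\eta\|^2)^{-m/2},\qquad
A(x,y,\eta)=\rho^d\Big(\frac{1+\|\eta\|^2}{1+\rho^2\|\eta\|^2}\Big)^m .
\]
The function $A$ and each of its derivatives are bounded, and $A\ge2c_0$ for some $c_0>0$. Fix finitely many points $x_p\in\X$ and real coefficients $t_p$. For a bounded function $G(x,y,\eta)$, define
\[
\mathcal B(G)=\sum_{p,q}t_pt_q\int e^{\ii(x_p-x_q)^\top\xi}\,G(x_p,x_q,h\xi)\,\omega(h\xi)^2\,d\xi .
\]
The substitution $\eta=h\rho\xi$ in the definition of $K$ shows that $\sum_{p,q}t_pt_qk_{w,h}(x_p,x_q)$ is a positive multiple of $\mathcal B(A)$.

Let $u(\xi)=\omega(h\xi)\sum_pt_pe^{\ii x_p^\top\xi}$, which lies in $L^2(\R^d)$. With $b(x,\eta)=\sqrt{A(x,x,\eta)-c_0}$, define $G$ by
\[
A(x,y,\eta)=c_0+b(x,\eta)b(y,\eta)+G(x,y,\eta).
\]
The first term contributes $c_0\|u\|_2^2$ to $\mathcal B(A)$. The second contributes the integral of a squared modulus. It therefore suffices to prove that $|\mathcal B(G)|\le Ch\|u\|_2^2$ for $h\le1$, with $C$ independent of the points and coefficients.

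The function $G$ is periodic in $x$ and $y$ and has bounded derivatives of every order. Expand it as
\[
G(x,y,\eta)=\sum_{j,l\in\Lambda}G_{jl}(\eta)\,e^{\ii(j^\top x-l^\top y)} .
\]
Uniformly in $\eta$, both $G_{jl}$ and $\nabla G_{jl}$ decay faster than any power of $N_{jl}=1+\|j\|+\|l\|$. Inserting the expansion and shifting $\xi$ by $l$ gives
\[
\mathcal B(G)=\sum_{j,l}\int G_{jl}(h\xi-hl)\,\frac{\omega(h\xi-hl)^2}{\omega(h\xi+hj-hl)\,\omega(h\xi)}\;u(\xi+j-l)\,\overline{u(\xi)}\,d\xi .
\]
We have $(1+\|\epsilon\|)^{-m}\le\omega(\eta+\epsilon)/\omega(\eta)\le(1+\|\epsilon\|)^m$ for all $\eta,\epsilon\in\R^d$. The fraction is thus $1+O(hN_{jl}^{2m+1})$, uniformly in $\xi$. By the rapid decay of the coefficients and the Cauchy--Schwarz inequality,
\[
\mathcal B(G)=\sum_{k\in\Lambda}\int\Big(\sum_{j-l=k}G_{jl}(h\xi)\Big)u(\xi+k)\,\overline{u(\xi)}\,d\xi+O(h)\|u\|_2^2 .
\]
The inner sums are the Fourier coefficients of $x\mapsto G(x,x,h\xi)$, which vanishes identically. Hence $\mathcal B(A)\ge(c_0-Ch)\|u\|_2^2$, and we may take $h_0=\min\{1,c_0/C\}$. \qed

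\end{document}
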